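# Life insurance without an insurer: large mutual pools under shortfall aversion and a drawdown constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a large mutual pool can supply the actuarially fair life insurance assumed in life-cycle models when consumption obeys a drawdown constraint. The pool has $N$ identical, equally treated, shortfall averse members with utility exponents in $(0,1)$, and it invests in a Black–Scholes market. The constraint may be breached with probability $\varepsilon_N\to0$, where $N^{-1}\log(1/\varepsilon_N)\to\theta\in[0,\infty]$. For age-dependent mortality, under an integrability condition, we prove that the value converges to that of an insured problem with an explicit reserve requirement. For constant mortality, the fair-insurance value is recovered if and only if $\theta=0$. In particular, it is not recovered when the constraint holds almost surely. In that case, for constant mortality and scale-invariant preferences, we solve the limit problem explicitly up to two free-boundary constants. Under one further growth condition, we show that the pool falls short of its limit by an amount asymptotic to an explicit multiple of $(\log N)/N$.

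## 1 Introduction

Yaari [23] and Richard [20] introduced the insurance market that is now routinely added to Merton's consumption problem [17]; see, for example, Pliska and Ye [19]. In this market an agent buys or sells instantaneous life cover at the fair rate. The usual justification is the law of large numbers: many agents could provide the same cover to each other. Work on tontines and pooled annuity funds supports this view. Stamos [21] and Armstrong and Buescu [3] study optimal consumption and investment in such funds. Bernhardt and Donnelly [7] add bequests to an infinite pool. Milevsky and Salisbury [18] bound the disadvantage of a tontine relative to an annuity by a multiple of $1/N$ for a range of power utilities. Armstrong [2] proves that members of a growing tontine approach the utility of the infinite-fund problem.

A separate literature lets the past maximum of consumption enter the problem. Dybvig [10] forbids any decline in consumption. Arun [4] and Tanana [22] require consumption to stay above a fraction $\nu$ of its peak $H$. Guasoni et al. [13] and Deng et al. [9] put the peak into the utility function. Li, Yu and Zhang [16] combine the shortfall aversion of [13], the drawdown constraint and fair life insurance. With interest rate $r$ and force of mortality $\lambda$, their agent can sustain the constraint from wealth $\nu H/(r+\lambda)$. At that level she depends on a negative premium, that is, on mortality credits which somebody has to guarantee.

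We remove the insurer from the model of [16] and let $N$ agents insure each other. We obtain three results.

1. **The limit depends on the security of the guarantee** (Theorem 3.1). Suppose the drawdown constraint may fail with a vanishing probability $e^{-(\theta+o(1))N}$. Under Assumption (A1), the pool converges in value to an insured agent who must hold a reserve $\nu a_\theta(t)H$. The factor $a_\theta$ increases from the fair annuity price at $\theta=0$ to the perpetuity price $1/r$ at $\theta=\infty$. Mortality may depend on age, and joint concavity of the utility is not needed. For constant mortality, the limit is strictly below the fair-insurance value whenever $\theta>0$. Thus the almost sure constraint of [16] is not compatible with reading the insurer as a large pool of equally treated members.

2. **The new limit is solvable** (Theorem 3.2). For $\theta=\infty$, constant mortality and scale-invariant preferences, the optimal controls are explicit functions of a doubly reflected geometric Brownian motion.

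3. **The exact cost of a finite pool is of order $(\log N)/N$** (Theorem 3.3). This holds in the setting of the second result, under Assumption (A2). The constant is explicit. One part comes from the variance of mortality credits near the reserve floor. The other is the reciprocal of a Cramér–Lundberg adjustment coefficient.

Several ingredients have antecedents. The factor $a_\theta$ is an entropic value-at-risk [1], and we obtain it by the change of measure behind Cramér's theorem [8]. Reflection of the dual variable at a wealth constraint goes back to He and Pagès [14] and El Karoui and Jeanblanc-Picqué [11]. The third result uses perturbed test functions in the spirit of Evans [12], and logarithmic safety stocks are familiar from queueing control [6]. Kim and Wong [15] treat the peak as a singular control and show that the myopic rule for raising it in [9, 13] is suboptimal. The same rule appears in [16]. We therefore do not use the formulas of [16]. We derive the insured benchmark again, with the threshold of [15].

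Section 2 formulates the insured and pooled problems. Section 3 states the main results and solves the HJB variational inequality. Section 4 discusses financial implications, and Section 5 concludes. The two limit theorems are proved in Section 6.

## 2 Model Setup and Problem Formulation

### 2.1 Market Model

There is a bank account with rate $r>0$ and a stock with drift $\mu>r$ and volatility $\sigma>0$, driven by a Brownian motion $W$. Put
$$\kappa=(\mu-r)/\sigma,\qquad Z_t=\exp(-\kappa W_t-\kappa^2t/2).$$
The force of mortality $\lambda(\cdot)$ is continuous and positive, with $\int_0^\infty\lambda=\infty$. The survival function is $S(t)=\exp(-\int_0^t\lambda)$. Lifetimes are independent of each other and of $W$. All filtrations satisfy the usual conditions.

### 2.2 Shortfall Aversion Preference and Control Problems

As in [16], the discount rate is $r$, and the utilities of consumption and bequest are
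$$U(c,h)=\frac1{\gamma_1}\Big(\frac c{h^\alpha}\Big)^{\gamma_1}\quad(0\le c\le h),\qquad V(b)=K\frac{b^{\gamma_2}}{\gamma_2}.$$
Here $\gamma_1,\gamma_2\in(0,1)$, $\alpha\in[0,1)$ and $K\ge0$. The drawdown parameter is $\nu\in(0,1]$. We write
$$p=(1-\alpha)\gamma_1,\qquad \beta=\frac p{p-1},\qquad\beta_2=\frac{\gamma_2}{\gamma_2-1}.$$

A *strategy* consists of a progressive consumption rate $c$, a progressive risky position $\pi$, a predictable bequest $b\ge0$, and an adapted, right-continuous, nondecreasing peak $H$ with $H_{0-}=h>0$. We require $0\le c\le H$ and local integrability of $\pi^2+b$. As in [15], $H$ is a control. This does not change any value below, because lowering $H$ to the right-continuous version of $h\vee\sup_{s\le t}c_s$ preserves the constraints and cannot lower utility.

**The insured problem.** Strategies are adapted to $W$, and wealth follows
$$dX=\big[(r+\lambda)X+(\mu-r)\pi-c-\lambda b\big]dt+\sigma\pi\,dW,\qquad X_0=x.$$
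For a reserve factor $m(\cdot)$, let
$$u^m(x,h)=\sup\ \mathbb E\int_0^\infty e^{-rt}S(t)\big[U(c_t,H_t)+\lambda(t)V(b_t)\big]dt.$$
The supremum is over strategies with $c_t\ge\nu H_t$ for almost every $t$ and $X_t\ge m(t)H_t$ for all $t$.

**The mutual pool.** Each of $N$ members contributes $x$. Let $n_t$ be the number of survivors and $D_t=N-n_t$. Every survivor consumes at rate $c_t$, and the heirs of a member who dies at $t$ receive $b_t$. Strategies are adapted to $(W,n)$. The fund per initial member, with risky position $\hat\pi$, follows
$$d\hat X=\Big[r\hat X+(\mu-r)\hat\pi-\frac nNc\Big]dt+\sigma\hat\pi\,dW-\frac bN\,dD,\qquad\hat X_0=x,$$
and must remain nonnegative.

A *breach* is the event $\mathcal B$ that $c_t<\nu H_t$ and $n_t\ge1$ on a set of times of positive measure. The best average expected utility of the members, with breach probability at most $\varepsilon$, is
$$u_{N,\varepsilon}(x,h)=\sup_{\mathbb P(\mathcal B)\le\varepsilon}\mathbb E\int_0^\infty e^{-rt}\frac{n_t}N\big[U(c_t,H_t)+\lambda(t)V(b_t)\big]dt .$$
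We write $u_N=u_{N,0}$.

**Assumption (A1).** $\gamma_2\le p$, and
$$\int_0^\infty e^{-rt}S(t)(1+\lambda(t))\,e^{\kappa^2\beta(\beta-1)t/2}\,dt<\infty.$$

The integral is always finite under Gompertz mortality. For constant $\lambda$, put $\delta=r+\lambda$ and let $r_1>1$ and $r_2<0$ solve $s^2-s=2\delta/\kappa^2$. The integral is then finite exactly when
$$k:=\delta-\tfrac12\kappa^2\beta(\beta-1)>0.$$
This is the condition $p<-r_2/r_1$ of [16].

## 3 Main Results

### 3.1 The Large-Pool Limit

Let $\mathsf P_t$ be the law of the death time $\mathsf T$ of a member alive at $t$. The present value of her unit annuity is $A_t=\int_t^{\mathsf T}e^{-r(s-t)}ds$. Its mean $a_0(t)$ is the fair annuity price. The rate function
$$I_t(a)=\sup_{s\ge0}\big\{sa-\log\mathbb E_{\mathsf P_t}e^{sA_t}\big\}$$
is jointly continuous in $(t,a)$ for $a<1/r$. It vanishes for $a\le a_0(t)$, increases strictly to infinity on $[a_0(t),1/r)$, and is infinite for $a\ge1/r$. Define $a_\theta(t)$ by
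$$S(t)\,I_t(a_\theta(t))=\theta\quad(0<\theta<\infty),\qquad a_\infty(t)=1/r.$$
The fair-insurance value is $u^{\rm ins}:=u^{\nu a_0}$. For constant $\lambda$ we have $a_0=1/\delta$, and this is the problem posed in [16].

**Theorem 3.1.** *Assume (A1). Let $\varepsilon_N\to0$ and $N^{-1}\log(1/\varepsilon_N)\to\theta\in[0,\infty]$, where $\varepsilon_N=0$ is allowed. Then for $x>\nu a_\theta(0)h$,*
$$\lim_{N\to\infty}u_{N,\varepsilon_N}(x,h)=u^{\nu a_\theta}(x,h).$$
*If $\lambda$ is constant, this limit equals $u^{\rm ins}(x,h)$ when $\theta=0$ and is strictly smaller when $\theta>0$.*

*Proof.* See Section 6.1. ∎

### 3.2 The HJB Equation

For the rest of Section 3, $\lambda$ is constant and (A1) holds. For a constant $m\ge\nu/\delta$, the variational inequality on $x>mh$ is
$$\max\Big\{\sup_{c\in[\nu h,h],\,\pi,\,b\ge0}\Big[U+\lambda V-\delta u+(\delta x+\kappa\sigma\pi-c-\lambda b)u_x+\tfrac12\sigma^2\pi^2u_{xx}\Big],\ u_h\Big\}=0.\tag{3.1}$$

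In this subsection preferences are *scale invariant*, meaning $\gamma_2=p$. This is no restriction when $K=0$. Define
$$c^\dagger(z)=1\wedge\big(\nu\vee z^{1/(\gamma_1-1)}\big),\qquad b^\dagger(z)=(K/z)^{1/(1-p)},$$
$$G(z)=\max_{\nu\le c\le1}\{U(c,1)-cz\}+\lambda\max_{b\ge0}\{V(b)-bz\}.$$
The maxima are attained at $c^\dagger$ and $b^\dagger$. The function $G$ is convex, and $G'=-c^\dagger-\lambda b^\dagger$ is locally Lipschitz. Moreover
$$g(z):=pG+(1-p)zG'=(1-\alpha)c^\dagger(z)^{\gamma_1}-zc^\dagger(z).$$
Thus $g(z)=1-\alpha-z$ on $(0,1]$, $-z\le g\le0$ on $[1-\alpha,\infty)$, and $g(z)\sim-\nu z$ at infinity. Hence there is a unique $z^*\in(0,1-\alpha)$ with
$$\int_{z^*}^\infty s^{-r_1-1}g(s)\,ds=0.$$
This is the threshold equation (3.10) of [15].

We seek $u=h^pf(x/h)$ with $f(\xi)=\min_z\{q(z)+\xi z\}$. Put
$$\mathcal Lq=\tfrac12\kappa^2z^2q''-\delta q,\qquad w=pq+(1-p)zq'.$$
At $z=f'(x/h)$, the two entries of (3.1) equal $h^p(\mathcal Lq+G)$ and $h^{p-1}w$. The solution of $\mathcal Ly=F$ with $y(a)=y'(a)=0$ is
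$$(\mathcal K_aF)(z)=C_0\int_a^z\big[(z/s)^{r_1}-(z/s)^{r_2}\big]F(s)\frac{ds}s,\qquad C_0=\frac2{\kappa^2(r_1-r_2)}.$$
If $F\ge0$, then $\mathcal K_aF\ge0$ on both sides of $a$.

For $z_0\in(0,z^*]$, let $q_0(z)=k^{-1}G(z_0)(z/z_0)^\beta$ and
$$q=q_0\ \text{ on }(0,z_0],\qquad q=q_0-\mathcal K_{z_0}(G-kq_0)\ \text{ on }[z_0,\infty).\tag{3.2}$$
The integrals are elementary, since $G$ is piecewise a sum of powers. The function $q$ is $C^2$ and solves $\mathcal Lq+G=0$ on $[z_0,\infty)$. Since $(z^{-\beta}G)'=z^{-\beta-1}g/(1-p)$, we have for $z<z_0$
$$w=0,\qquad q''>0,\qquad\mathcal Lq+G=-\frac{z^\beta}{1-p}\int_z^{z_0}s^{-\beta-1}g(s)\,ds<0.\tag{3.3}$$

**Proposition 3.1.** *Let $\gamma_2=p$.*

*(i) If $z_0=z^*$, then $q''>0$ and $w\le0$ everywhere, and $-q'$ decreases from $\infty$ to $\nu/\delta$.*

*(ii) For each $m>\nu/\delta$ there is $z_0\in(0,z^*)$ such that $q''$ has a first zero $z_1>z_0$ and $q'(z_1)=-m$. Moreover $w<0$ on $(z_0,z_1]$, and*
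$$d_0:=\delta m-c^\dagger(z_1)-\lambda b^\dagger(z_1)>0,\qquad q'''(z_1)=-\frac{2d_0}{\kappa^2z_1^2}.$$

*Proof.* The operator $\mathcal L$ commutes with $z\partial_z$. On $[z_0,\infty)$ the function $\psi=z^2q''$ therefore satisfies $\mathcal L\psi=-z^2G''\le0$ almost everywhere, and $w=-\mathcal K_{z_0}g$. In particular,
$$-w'=-q'-(1-p)zq''=C_0\Big[r_1z^{r_1-1}\!\int_{z_0}^z\frac{g\,ds}{s^{r_1+1}}+|r_2|z^{r_2-1}\!\int_{z_0}^z\frac{g\,ds}{s^{r_2+1}}\Big].\tag{3.4}$$

Suppose $\psi$ has a first zero $z_1$. Variation of constants gives
$$\psi(z)\le\frac{z_1\psi'(z_1)}{r_1-r_2}\big[(z/z_1)^{r_1}-(z/z_1)^{r_2}\big],\qquad z\ge z_0.$$
As $\psi(z_0)>0$, this forces $\psi'(z_1)<0$. It follows that $-q'$ has its global minimum at $z_1$ and that $-w'\to\infty$. Differentiating the equation for $q$ gives
$$\tfrac12\kappa^2\psi'=\delta q'+c^\dagger+\lambda b^\dagger.\tag{3.5}$$
With $m=-q'(z_1)$, this proves the two assertions about $d_0$, and it shows that $m>\nu/\delta$.

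If $z_0=z^*$, then (3.4) and $g\sim-\nu z$ give $-w'\to C_0\nu(r_1/|r_2|-|r_2|/r_1)=\nu/\delta$. So $\psi$ has no zero. L'Hôpital's rule, applied to the ratio of $z^{1/(1-p)}q'$ and $z^{1/(1-p)}$, gives $-q'\to\nu/\delta$.

If $z_0<z^*$, then (3.4) tends to infinity. While $q''>0$ we have $-w'\le-q'(z_0)$, so $z_1$ is finite. Since $\psi'(z_1)<0$, the number $m(z_0)=-q'(z_1)$ depends continuously on $z_0$. Since $m(z_0)=\min(-q')$, the preceding paragraph gives $m(z_0)\to\nu/\delta$ as $z_0\uparrow z^*$.

We next show that $m(z_0)\to\infty$ as $z_0\downarrow0$.

- If $z_1\ge2z_0$, then (3.4) and $g\ge-z$ give $m(z_0)=-w'(z_1)\ge C^{-1}/z_0-C$ for small $z_0$, with $C$ independent of $z_0$.
- If $z_1\le2z_0$, integrating (3.5) gives $\frac12\kappa^2z^2q''(z)\le\delta(z_1-z)(-q'(z))$ on $[z_0,z_1]$. Hence $m(z_0)\ge e^{-2\delta/\kappa^2}(-q'(z_0))$, and $-q'(z_0)=|\beta|G(z_0)/(kz_0)\to\infty$.

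So every $m>\nu/\delta$ is attained.

Finally, $w=-\mathcal K_{z_0}g<0$ on $(z_0,1-\alpha]$. At a first later zero we would have $w'\ge0$. Since $\mathcal Lw=-g\ge0$ from there on, variation of constants would keep $w'\ge0$. This contradicts $w'\to-\nu/\delta$ in case (i). In case (ii) it contradicts $w'(z_1)=-m$ if the zero lies in $(z_0,z_1]$. ∎

### 3.3 Optimal Feedback Controls

**Lemma 3.1.** *Let $\Phi$ be continuous and bounded below on $\{(x',h'):h'\ge h,\ x'\ge mh'\}$. Suppose that, where $x'>mh'$, it is $C^2$ and makes the left side of (3.1) nonpositive. Then $u^m(x,h)\le\Phi(x,h)$.*

*Proof.* Run any admissible strategy from wealth $x+\eta$, so that $X>mH$. By Itô's formula, $e^{-\delta t}\Phi(X_t,H_t)$ plus accumulated utility is a local supermartingale bounded below. Hence the expected utility is at most $\Phi(x+\eta,h)$. Let $\eta\downarrow0$. ∎

**Theorem 3.2 (Verification Theorem).** *Let $\lambda$ be constant and assume (A1).*

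*(i) Let $\gamma_2=p$ and $m>\nu/\delta$, and take $q,z_0,z_1$ from Proposition 3.1(ii). For $x\ge mh$,*
$$u^m(x,h)=h^pf(x/h),\qquad f(\xi)=\min_{0<z\le z_1}\{q(z)+\xi z\}.$$
*Let $H_0=h\vee\big(x/(-q'(z_0))\big)$. Let $Y$ start from $f'(x/H_0)$ and solve*
$$dY=Y(-\kappa\,dW+dl^0-dl^1),$$
*where $l^0$ and $l^1$ reflect $Y$ at $z_0$ and $z_1$. An optimal strategy is*
$$H=H_0e^{l^0/(1-p)},\qquad c=Hc^\dagger(Y),\qquad b=Hb^\dagger(Y),\qquad\pi=\frac\kappa\sigma HYq''(Y),$$
*and its wealth is $X=-Hq'(Y)$.*

*(ii) Let $\gamma_2\le p$. Let $q^*$ be the function (3.2) for $K=0$ and $z_0=z^*$. Define $C_V\ge0$ by $\mathcal L(C_Vy^{\beta_2})=-\lambda\max_b\{V(b)-by\}$. For $x>\nu h/\delta$,*
$$u^{\rm ins}(x,h)=\min_{y>0}\{v(y,h)+xy\},\qquad v(y,h)=h^pq^*(yh^{1-p})+C_Vy^{\beta_2}.$$

*Proof.* Both candidates are positive. Indeed, where $z\ge z_0$ and $q''\ge0$, we have $\delta q\ge G>-\nu z$ and $-q'\ge\nu/\delta$, so $q-zq'>0$. The same inequality is clear for $z<z_0$. Proposition 3.1, (3.3) and Lemma 3.1 now show that the candidates are upper bounds.

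In case (i), apply Itô's formula to $X=-Hq'(Y)$. The $dl^0$ term vanishes because $w'(z_0)=0$. The $dl^1$ term vanishes because $q''(z_1)=0$. By (3.5), the remaining terms form the wealth equation. Also $X\ge mH$.

The strategy attains equality in the first entry of (3.1), and it raises $H$ only where $w=0$. The coefficients of $dX/X$ are bounded and $H\le X/m$, so the stochastic integrals are martingales. Hence
$$h^pf(x/h)=\mathbb E\int_0^Te^{-\delta t}(U+\lambda V)\,dt+e^{-\delta T}\mathbb E\big[H_T^pf(X_T/H_T)\big].$$
Since $U\ge\nu^{\gamma_1}H^p/\gamma_1$, this identity shows that $\int_0^\infty e^{-\delta t}\mathbb EH_t^p\,dt<\infty$. As $X/H$ is bounded, the last term tends to zero along a sequence $T\to\infty$.

In case (ii), let $y$ be the minimizer and put
$$H_t=h\vee\Big(\frac{z^*}{y\inf_{s\le t}Z_s}\Big)^{1/(1-p)},\qquad X_t=-v_y(yZ_t,H_t).$$
Use the controls that attain the supremum in (3.1). Since $v_h=v_{yh}=0$ where $H$ increases, the same computation applies. The candidate value along the path is at most $C(H_t^p+Z_t^{\beta_2})$. This bound has an integrable supremum on bounded intervals, and $e^{-\delta T}\mathbb EZ_T^{\beta_2}\to0$ by (A1). The argument ends as before. ∎

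In both strategies $c=H$ whenever $H$ increases, so $H$ is the running maximum of consumption. The pair $(z_0,z_1)$ is unique, because the value function determines $q$ on $(0,z_1]$.

**Corollary 3.1.** *Let $\lambda$ be constant and assume (A1). If $m>\nu/\delta$ and $x\ge mh$, then $u^m(x,h)<u^{\rm ins}(x,h)$.*

*Proof.* Consider $\tilde v(y,h')=v(y,h')-\eta y^{r_1}$ on the set $h'\ge h$, $0<y\le\bar z\,h'^{\,p-1}$. On this set $y$ is bounded and $y^2v_{yy}$ is bounded away from zero. On its upper edge,
$$-v_y/h'=-(q^*)'(\bar z)+|\beta_2|C_V\,\bar z^{\beta_2-1}\,h'^{\,(\gamma_2-p)/(1-\gamma_2)}.$$
Since $\gamma_2\le p$, this tends to $\nu/\delta$ as $\bar z\to\infty$, uniformly in $h'\ge h$. Choose $\bar z$ large and then $\eta>0$ small, so that $\tilde v_{yy}>0$ on the set and $-\tilde v_y<mh'$ on its upper edge.

Then $\Phi(x',h')=\min_y\{\tilde v+x'y\}$ has an interior minimizer for $x'\ge mh'$. As $\mathcal Ly^{r_1}=0$ and $\tilde v_h=v_h$, Lemma 3.1 applies to $\Phi$. Testing the minimum at $y=u^{\rm ins}_x(x,h)$ gives $u^m\le\Phi\le u^{\rm ins}-\eta y^{r_1}$. ∎

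### 3.4 The Cost of a Finite Pool

We now take $\varepsilon=0$ and $m=\nu/r$.

**Assumption (A2).** $\lambda$ is constant, $\gamma_2=p$, and
$$\Lambda:=p\Big(r+\lambda+\frac{\kappa^2}{2(1-p)}\Big)<r.$$

This implies (A1). Let $\Delta=m-b^\dagger(z_1)$ be the amount, per unit of peak, that a death releases at the reserve floor. Then
$$d_0=\lambda\Delta-(c^\dagger(z_1)-\nu)\in(0,\lambda\Delta].$$
Define $B_1>0$ and $B_2\ge0$ by
$$B_1=\frac{\lambda\Delta^2}{2d_0},\qquad\lambda B_2\big(1-e^{-\Delta/B_2}\big)=c^\dagger(z_1)-\nu,\tag{3.6}$$
with $B_2=0$ if $c^\dagger(z_1)=\nu$. When $B_2>0$, its reciprocal is the adjustment coefficient [5] of a surplus that falls at speed $c^\dagger(z_1)-\nu$ and jumps up by $\Delta$ at rate $\lambda$.

Let $s_1>1$ and $s_2<0$ solve $s^2-s=2r/\kappa^2$. Put $\chi=\hat\chi/\hat\chi'(z_1)$, where
$$\hat\chi(z)=\begin{cases}(s_1-s_2)(z/z_0)^\beta,&0<z\le z_0,\\ (\beta-s_2)(z/z_0)^{s_1}+(s_1-\beta)(z/z_0)^{s_2},&z_0\le z\le z_1.\end{cases}\tag{3.7}$$

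**Theorem 3.3.** *Under (A2), $\chi$ is well defined and positive, and for $x>\nu h/r$,*
$$\lim_{N\to\infty}\frac N{\log N}\Big(u^{\nu/r}(x,h)-u_N(x,h)\Big)=\frac{B_1+B_2}2\,h^p\,\chi\big(f'(x/h)\big).$$

*Proof.* See Section 6.2. ∎

**Remark 3.1.** The following heuristic explains the two terms. Random deaths cost about $|f''|/N$ per unit time, and $|f''|=1/q''$ is of order $1/(z_1-z)$. This singularity is cut off at distance $N^{-1/2}$, which produces $\frac12B_1\log N$. In addition, if $c^\dagger(z_1)>\nu$, the limit policy spends mortality credits before they arrive. A finite pool needs a buffer to do so. A total buffer of $\frac12B_2H\log N$ is exhausted with probability of order $N^{-1/2}$.

## 4 Financial Implications

Take the values $r=0.05$ and $\lambda=0.03$ of [16]. An insurer can support a minimum income with a reserve of $12.5$ years of that income. A pool that never breaches needs $20$ years, whatever its size (Lemma 6.3). Corollary 3.1 shows that this is costly at every wealth level at which the pool is feasible. The cost disappears if members accept a breach probability such as $1/N$ or $e^{-\sqrt N}$. It persists at $e^{-\theta N}$ for every $\theta>0$.

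Behaviour at the floor also changes. In the insured model, an agent at the floor stays there and leaves no bequest. In the scale-invariant limit pool with $\theta=\infty$, the risky position also vanishes at the floor, but wealth moves away from it with drift $d_0H>0$. The bequest there is positive if $K>0$, and the net premium is $-\lambda\Delta H<0$. Mortality credits cannot back the guarantee in advance, but they can be spent as they arrive. Since $z_0<z^*$, the pool also waits for a lower marginal value of wealth before raising its peak.

The baseline of [16] has $\kappa=0.2$, $p=0.15$ and $\gamma_2=0.1$, so Theorem 3.1 applies to it. It gives $\Lambda\approx0.0155<r$, so Theorem 3.3 also applies once $\gamma_2$ is set to $0.15$.

## 5 Conclusion

Under a drawdown constraint, the limit of a large mutual pool is an insured problem with a reserve determined by the security of the guarantee. For constant mortality and a vanishing breach probability, fair insurance is recovered exactly when that probability decays subexponentially. For an almost sure guarantee under (A2), we have also found the limit policy and the exact first-order cost of finite size.

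Our results do not cover unequal treatment of members or negative utility exponents. The rate of convergence remains open when (A2) fails and when $\theta<\infty$.

## 6 Proofs

Throughout, $C$ denotes a positive constant that does not depend on $N$ or on the strategy.

### 6.1 Proof of Theorem 3.1

Write $u^{(\theta)}=u^{\nu a_\theta}$. The *safe strategy* freezes $H$ and uses $c=\nu H$ and $\pi=b=0$.

**Lemma 6.1.** *Fix $x$ and $\eta_0>0$. There are $T,M_0<\infty$ and $\eta_1>0$ such that the following hold for every $N$ and every pool strategy.*

*(a) The expected utility collected after a stopping time $\tau$ is at most $\eta_0$ if $\mathbb P(\tau<T)\le\eta_1$.*

*(b) Replacing $b$ by $b\wedge M$ on $[0,T]$ loses at most $\eta_0$ if $M\ge M_0$.*

*Proof.* The fund plus cumulative payments, each deflated by $e^{-rt}Z_t$, is a nonnegative local martingale. Since $D$ has intensity $\lambda n$,
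$$\mathbb E\int_0^\infty e^{-rt}Z_t\frac{n_t}N(c_t+\lambda b_t)\,dt\le x.$$
For $y>0$ we have $U(c,H)\le c^p/\gamma_1\le yZc+C_yZ^\beta$ and $V(b)\le yZb+C_y(1+Z^\beta)$. So the utility after $\tau$ is at most
$$xy+C_y\,\mathbb E\int_\tau^\infty e^{-rt}\frac{n_t}N(1+\lambda)(1+Z_t^\beta)\,dt.$$
Choose $y$ small. The integral over $[T,\infty)$ is then small for large $T$, by independence and (A1). The integral over $[\tau\wedge T,T]$ is small for small $\eta_1$, by Cauchy–Schwarz. This proves (a).

For (b), take $\gamma\in(\gamma_2,1)$ and use $V(b)1_{\{b>M\}}\le CM^{\gamma_2-\gamma}(Zb+Z^{\gamma/(\gamma-1)})$. ∎

The same estimate with $S$ in place of $n/N$ shows that $u^{(\theta)}$ is finite.

**Lemma 6.2.** *In the insured problem, the safe strategy preserves the inequality $X_t\ge\nu a_\theta(t)H_t$ from any starting time. The function $u^{(\theta)}(\cdot,h)$ is continuous on $(\nu a_\theta(0)h,\infty)$.*

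*Proof.* Write ${\rm KL}$ for relative entropy. We have $s\mathbb E_{\mathsf Q}A_t-\log\mathbb E_{\mathsf P_t}e^{sA_t}\le{\rm KL}(\mathsf Q|\mathsf P_t)$, with equality for the exponential tilt. Therefore
$$a_\theta(t)=\sup\{\mathbb E_{\mathsf Q}A_t:\ S(t)\,{\rm KL}(\mathsf Q|\mathsf P_t)\le\theta\}.$$
For $s\le t$, follow $\mathsf P_s$ until $t$ and then, given survival, follow $\mathsf Q$. The resulting law $\mathsf Q'$ satisfies $S(s){\rm KL}(\mathsf Q'|\mathsf P_s)=S(t){\rm KL}(\mathsf Q|\mathsf P_t)$. Hence
$$e^{-rs}S(s)a_\theta(s)\ge\int_s^te^{-ru}S(u)\,du+e^{-rt}S(t)a_\theta(t).$$
Under the safe strategy $d(e^{-rt}SX)=-e^{-rt}S\nu H\,dt$, and the first claim follows.

Let $x_0=\nu a_\theta(0)h$. Mix a strategy from $x$ with the safe strategy from $x_0$, with weights $\eta$ and $1-\eta$. The constraints are linear and the mixed peak is at most $H$. Thus
$$u^{(\theta)}(x_0+\eta(x-x_0),h)\ge\eta\,u^{(\theta)}(x,h).$$
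Together with monotonicity in $x$, this gives continuity. ∎

**A coupling.** Fix $T$ and $M\ge h$. Consider a pool strategy, and an insured agent with initial wealth $x'$ who uses $c$, $b\wedge M$ and $\pi=\hat\pi/S$. As long as $H\le M$,
$$e^{-rt}\big(S(t)X_t-\hat X_t\big)\ge x'-x+E_t,\tag{6.1}$$
with equality if $b\le M$. Here
$$E_t=\int_0^te^{-rs}(c_s\wedge M)\Big(\frac{n_s}N-S\Big)ds+\int_0^te^{-rs}(b_s\wedge M)\Big(\frac{dD_s}N-\lambda S\,ds\Big).$$
Doob's inequality bounds the expected suprema of $|n/N-S|$ and $|E|$ on $[0,T]$ by $CN^{-1/2}$. Define
$$\tau_1=\inf\{t:|n_t/N-S(t)|+|E_t|>N^{-1/4}\},\qquad\tau_2=\inf\{t:H_t>M\}.$$
Then $\mathbb P(\tau_1\le T)\to0$, uniformly over strategies.

**Lower bound.** Take $x'\in(\nu a_\theta(0)h,x)$ and a strategy admissible for $u^{(\theta)}(x',h)$. Replace $b$ by $b\wedge M$, which preserves admissibility. Let the pool copy this strategy until $\tau=\tau_1\wedge\tau_2\wedge T$. Put $\eta=(x-x')/(2M)$.

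The jumps of $E$ and $n/N$ are $O(1/N)$. For large $N$, (6.1) therefore shows that $\hat X>0$ up to $\tau$ and
$$N\hat X_\tau\ge\nu H_{\tau-}\,n_\tau\,(a_\theta(\tau)+\eta).$$
From $\tau$ on, the pool uses the safe strategy with peak $H_{\tau-}$ for as long as it has money. A breach requires the average of the survivors' annuity values to exceed $a_\theta(\tau)+\eta$. This is impossible if $\theta=\infty$.

If $\theta<\infty$, Chernoff's inequality bounds the conditional probability of a breach by $\exp(-n_\tau I_\tau(a_\theta(\tau)+\eta))$. By compactness,
$$\min_{t\le T}S(t)I_t(a_\theta(t)+\eta)>\theta.$$
So $\mathbb P(\mathcal B)\le\varepsilon_N$ for large $N$. Utilities are nonnegative, and hence
$$\liminf_Nu_{N,\varepsilon_N}(x,h)\ge\mathbb E\int_0^{\tau_2\wedge T}e^{-rt}S\,[U+\lambda V(b\wedge M)]\,dt.$$
Let $M,T\to\infty$, optimize over the strategy, and let $x'\uparrow x$ using Lemma 6.2.

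**Upper bound.** Fix $\eta_0$, and take $T,M_0,\eta_1$ from Lemma 6.1. Let $0<\eta<\frac12\min_{[0,T]}a_0$. For a pool strategy with $\mathbb P(\mathcal B)\le\varepsilon_N$, define
$$\tau_3=\inf\{t:N\hat X_t\le\nu H_tn_t(a_\theta(t)-\eta)\}.$$
We claim that, uniformly over such strategies,
$$\mathbb P(\tau_3<\tau_1\wedge T)\to0.\tag{6.2}$$

On this event, condition on the history up to $t=\tau_3$. The $n_t$ remaining lifetimes are independent with law $\mathsf P_t$, and they are independent of the future increments of $W$. Choose $T'$ with $e^{-rT'}/r\le\eta/4$. Define an equivalent measure $\mathbb Q$ by two changes:

- make the stock risk neutral on $[t,t+T']$;
- tilt each remaining lifetime exponentially, so that $A_t$ has mean $a_0(t)\vee(a_\theta(t)-\eta/4)$.

Under $\mathbb Q$, the discounted fund plus discounted payments is a nonnegative local martingale on $[t,t+T']$. Hence
$$N\hat X_t\ge\mathbb E_{\mathbb Q}\int_t^{t+T'}e^{-r(s-t)}n_sc_s\,ds\ge\nu H_tn_t\Big(a_\theta(t)-\frac\eta2-\frac{\mathbb Q(\mathcal B)}r\Big).$$
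Comparing with the definition of $\tau_3$ gives $\mathbb Q(\mathcal B)\ge r\eta/2$.

The variable $\log(d\mathbb Q/d\mathbb P)$ is a Gaussian variable of fixed law plus a sum of $n_t$ independent terms. These terms are bounded uniformly in $t\le T$ and have $\mathbb Q$-mean $I_t(a_\theta(t)-\eta/4)$. If $\theta>0$, choose a finite $\theta'$ with
$$\max_{t\le T}S(t)I_t(a_\theta(t)-\eta/4)<\theta'<\theta.$$
If $\theta=0$ there is no tilt, and we put $\theta'=0$. In both cases, Chebyshev's inequality gives a constant $C$ such that $\mathbb Q(\log(d\mathbb Q/d\mathbb P)>N\theta'+C)\le r\eta/4$ for large $N$.

The conditional $\mathbb P$-probability of $\mathcal B$ is therefore at least $(r\eta/4)e^{-N\theta'-C}$. Since $\varepsilon_Ne^{N\theta'}\to0$, this proves (6.2).

Before $\tau_1\wedge\tau_3\wedge T$ we have $H\le C\hat X$ for large $N$, with $C$ independent of $M$ and $\eta$. The process $e^{-rt}Z_t\hat X_t$ is a nonnegative supermartingale. We can thus fix $M\ge M_0\vee h$, independently of $\eta$, so that
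$$\mathbb P(\tau_2<\tau_1\wedge\tau_3\wedge T)\le\eta_1/2.$$
Let $\tau_4=\inf\{t:\int_0^t1_{\{c_s<\nu H_s\}}ds>0\}$ and $\tau=T\wedge\min_i\tau_i$. Since $\varepsilon_N\to0$, we have $\mathbb P(\tau<T)\le\eta_1$ for large $N$.

Let an insured agent with $x'=x+2M\eta$ copy the pool before $\tau$, and afterwards use the safe strategy with peak $H_{\tau-}$. For $t<\tau$ and large $N$, (6.1) gives
$$SX_t\ge\nu H_t\frac{n_t}N(a_\theta-\eta)+2M\eta-N^{-1/4}\ge S\nu a_\theta H_t.$$
By Lemma 6.2, the reserve constraint then holds at all times.

This strategy depends on the pool's lifetimes, but they are independent of $W$. For almost every fixed vector of lifetimes, it is an admissible strategy adapted to $W$. Its expected utility is therefore at most $u^{(\theta)}(x',h)$. Since $n/N=(1+o(1))S$ before $\tau$, Lemma 6.1 yields
$$\limsup_Nu_{N,\varepsilon_N}(x,h)\le u^{(\theta)}(x+2M\eta,h)+2\eta_0.$$
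Let $\eta\downarrow0$ and then $\eta_0\downarrow0$.

**Strict inequality.** If $\lambda$ is constant, then $I_t$ does not depend on $t$. For $\theta>0$ we get $a_\theta(t)\ge a_\theta(0)>1/\delta$. Apply Corollary 3.1 with $m=\nu a_\theta(0)$. ∎

### 6.2 Proof of Theorem 3.3

Assume (A2), and write $m=\nu/r$ and $u=u^m$. Note that $u/x^p$ is bounded above and away from zero on $x\ge mh$. While $n\ge1$, let $X=N\hat X/n$ be the wealth per survivor, and put $\xi=X/H$ and $j=n_{t-}-1$. If $j\ge1$, a death moves $X$ to $X+(X-b)/j$.

#### Step 1. The finite-pool generator

Let $\Phi=h^p\varphi(t,x/h)$, where $\varphi(t,\xi)=\min_z\{Q(t,z)+\xi z\}$ and $Q$ is strictly convex in $z$. Primes on $Q$ denote derivatives in $z$. Measure the controls per survivor and per unit of $H$. Put $z=\varphi_\xi(t,\xi)$, and write $\sigma\pi=\kappa z\varpi$.

By Itô's formula, $e^{-rt}(n/N)\Phi$ plus accumulated utility is the sum of a local martingale, the changes caused by increases of $H$, and $\int e^{-rt}(n/N)H^p\mathcal H\,dt$. Here
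$$\begin{aligned}\mathcal H&=\varphi_t-\delta\varphi+U(c,1)+\lambda V(b)+(r\xi+\kappa\sigma\pi-c)z+\tfrac12\sigma^2\pi^2\varphi_{\xi\xi}+\lambda j\Big[\varphi\Big(t,\xi+\frac{\xi-b}j\Big)-\varphi\Big]\\&=Q_t-\delta Q+[U(c,1)-cz]+\lambda[V(b)-bz]+\kappa^2z^2\Big(\varpi-\frac{\varpi^2}{2Q''}\Big)-\lambda J(b),\end{aligned}\tag{6.3}$$
where, with $z(s)=\varphi_\xi(t,\xi+s/j)$,
$$J(b)=\int_0^{\xi-b}(z-z(s))\,ds\ge0,\qquad\int_{z(s)}^zQ''=\frac sj.\tag{6.4}$$
When $j=0$ we have $b\le\xi$, and the second line of (6.3) holds with $J=(\xi-b)z\ge0$. For every control,
$$\mathcal H\le\mathcal R-\lambda\big[R(b)+J(b)\big],\qquad\mathcal R:=Q_t+\mathcal LQ+G,\tag{6.5}$$
where $R(b)=\max_{b'}\{V(b')-b'z\}-V(b)+bz\ge0$.

The functions $\varphi$ constructed below are $C^1$, and $\varphi_\xi$ is locally Lipschitz. Their second derivative $\varphi_{\xi\xi}$ is continuous off finitely many smooth curves $\xi=\xi_i(t)$. By the occupation times formula, the continuous quadratic variation of $X$ does not charge these curves. Itô's formula therefore applies by mollification.

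**Lemma 6.3.** *Every strategy with $\mathbb P(\mathcal B)=0$ has the following properties.*

*(a) $X\ge mH$ while $n\ge1$. This part needs neither (A1) nor (A2).*

*(b) The expected utility after a bounded stopping time $\tau$ is at most $\mathbb E[e^{-r\tau}(n_\tau/N)u(X_\tau,H_\tau)]$. In particular, $u_N\le u$.*

*(c) The process $e^{(\lambda-\Lambda)t}n_tX_t^p$ is a supermartingale. The same holds with any exponent in $(0,1)$ in place of $p$, with the corresponding $\Lambda$.*

*Proof.* For (a), condition at time $t$ on no death in $[t,t+T']$, and make the stock risk neutral there. This measure is absolutely continuous, so there is no breach under it. The budget inequality gives $X_t\ge\nu H_t(1-e^{-rT'})/r$. Let $T'\to\infty$ and use right continuity. As $b$ is predictable, it also follows that for almost every $t$ with $j\ge1$, a death at $t$ would leave $\xi\ge m$.

For (b), take $Q=q$ in (6.5). Then $\mathcal R\le0$ and $\Phi_h\le0$. The boundary $\xi=m$ is handled by adding cash, as in Lemma 3.1.

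For (c), concavity gives $j[(X+X/j)^p-X^p]\le pX^p$. Maximizing over $\pi$ then bounds the drift of $nX^p$ by $(\Lambda-\lambda)nX^p$. ∎

Fix $T>0$ and put
$$\iota=\iota(t)=e^{\lambda t}/N,\qquad\tau=T\wedge\inf\{t:|(n_t-1)\iota(t)-1|>N^{-1/4}\}.$$
Up to $\tau$ we have $1/j=(1+o(1))\iota$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb P(\tau<T)\le Ce^{-\sqrt N/C}$. Lemma 6.3(c) and Hölder's inequality then give, for large $N$,
$$\mathbb E\Big[e^{-r\tau}\frac{n_\tau}NX_\tau^p;\ \tau=T\Big]\le e^{-(\delta-\Lambda)T}x^p,\qquad\mathbb E\Big[\frac{n_\tau}NX_\tau^p;\ \tau<T\Big]\le\frac{x^p}{N^2}.\tag{6.6}$$
All asymptotic estimates below are for $N\to\infty$ with $T$ fixed, uniformly for $t\le\tau$.

#### Step 2. The test functions

We first show that $\chi>0$. On $[z_0,z_1]$ put $F=(-q')^p$. Equation (3.5) and completion of the square give $\frac12\kappa^2z^2F''\le\Lambda F$. Also $z_0F'(z_0)=\beta F(z_0)$ and $F'(z_1)=0$. The function $\hat\chi$ satisfies $\frac12\kappa^2z^2\hat\chi''=r\hat\chi$ and $z_0\hat\chi'(z_0)=\beta\hat\chi(z_0)$.

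Since $\Lambda<r$, the Wronskian $\hat\chi'F-\hat\chi F'$ starts from zero and increases strictly while $\hat\chi>0$. Hence $\hat\chi/F$ increases, $\hat\chi$ stays positive, and $\hat\chi'(z_1)>0$.

For $z'\le z_0$ close to $z_0$, define $\chi_{z'}$ by (3.7) with $z'$ in place of $z_0$, again normalized to have slope one at $z_1$. It is positive and tends to $\chi$ as $z'\uparrow z_0$. Moreover
$$p\chi_{z'}+(1-p)z\chi_{z'}'\ge0\quad\text{on }(0,z_1].\tag{6.7}$$
Indeed, the left side vanishes on $(0,z']$ and is positive at $z_1$. In between it is a combination of $z^{s_1}$ and $z^{s_2}$, so it has no second zero.

Extend $q$ and $\chi_{z'}$ linearly beyond $z_1$. Set
$$\zeta=z_1-z,\qquad\omega=N^{-1/2}(\log N)^{1/4},\qquad\rho=(\log N)^{-1/2},\qquad k_1=\frac{2d_0}{\kappa^2z_1^2}.$$
Then $q''=(k_1+o(1))\zeta^+$ for $|\zeta|\le2\rho$, and
$$\iota\log N\ll\iota/\omega\ll\sqrt\iota\ll\omega\ll\rho.$$

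In Steps 3 and 4 we choose constants $b_1,b_2$ near $B_1,B_2$ and a bounded endpoint $\bar z\ge z_1$. We also choose a function $P$ that is positive on $[z_1-\rho,\bar z]$ and zero to the left of this interval. Given these, put
$$L=\int_0^{\bar z}P,\qquad\vartheta(z)=-\int_0^z(z-s)P(s)\,ds,\qquad\Theta=L\chi_{z'}+\vartheta,$$
$$Q(t,z)=q(z)-\iota(t)\Theta(z),\qquad0<z\le\bar z.$$
Both choices of $P$ will satisfy
$$L=\big(\tfrac12(b_1+b_2)+o(1)\big)\log N,\qquad\vartheta=O(1)\text{ on }(0,z_1],\qquad P\ge\frac1{C\omega}\text{ for }0\le\zeta\le\omega.$$

It follows that $Q''=q''+\iota P-\iota L\chi_{z'}''$ is positive and at least $q''/2$. Also $Q'(t,\bar z)=-m$, so $\varphi$ is defined and strictly concave on $\xi\ge m$. For $\zeta\le\rho$ we have $\xi=m+o(1)$, and (6.4) gives, for bounded $s\ge0$,
$$z(s)\ge z\wedge z_1-C\sqrt\iota.\tag{6.8}$$
Since $\iota'=\lambda\iota$,
$$\mathcal R=\mathcal Lq+G+\iota\big(r\Theta-\tfrac12\kappa^2z^2\Theta''\big).$$
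The terms containing $\chi_{z'}$ cancel on $[z',z_1]$. In particular,
$$\mathcal R=\mathcal Lq+G\ \text{ on }[z',z_1-\rho),\qquad\mathcal R=(1+o(1))\,\frac{d_0}{k_1}\,\iota P\ \text{ for }0\le\zeta\le\rho.\tag{6.9}$$

Finally, $f-\varphi$ lies between the values of $\iota\Theta$ at the minimizers defining $f$ and $\varphi$. We have $|\Theta|\le Cz^\beta\log N$, and both minimizers satisfy $z^\beta\le C\xi^p$. Hence, for $N$ large depending on $T$,
$$|\Phi-u|\le C_*\,\iota\,(\log N)\,x^p,\quad\text{with }C_*\text{ independent of }T.\tag{6.10}$$
For fixed $x>mh$, both minimizers converge to $f'(x/h)<z_1$. Therefore
$$\frac N{\log N}\big(u(x,h)-\Phi(0,x,h)\big)\to\frac{b_1+b_2}2\,h^p\chi_{z'}(f'(x/h)).\tag{6.11}$$

We shall also use the strictly decreasing function
$$\Gamma(B)=\lambda\int_0^\Delta(1-e^{-s/B})\,ds,\qquad\Gamma(0)=\lambda\Delta.$$
By (3.6), $\Gamma(B_2)=d_0$.

#### Step 3. An upper bound for every strategy

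Take $z'<z_0$ and $0<b_1<B_1$. If $B_2>0$, take $0<b_2<B_2$ and $\bar z=z_1+\rho$. Otherwise take $b_2=0$ and $\bar z=z_1$. Let
$$P=\frac{b_1}{\zeta\vee\omega}\quad(0\le\zeta\le\rho),\qquad P=\frac{b_2}{|\zeta|\vee\omega}\quad(z_1<z\le\bar z).$$

We have $\Phi_h=h^{p-1}(pQ+(1-p)zQ')\le0$ for large $N$. For $\zeta\ge\rho$ this follows from $w\le0$ and (6.7). For $|\zeta|\le\rho$ it follows from $w(z_1)<0$.

We now show that $\mathcal H\le0$ for all feasible controls. For $z<z'$, (3.3) gives $\mathcal R\le(-1/C+O(\iota\log N))z^\beta<0$. On $[z',z_1-\rho)$, (6.9) gives $\mathcal R\le0$.

It remains to treat $|\zeta|\le\rho$, where $\mathcal R=o(1)$. Fix a small $\eta>0$. If $|b-b^\dagger(z_1)|>\eta$, then $R(b)$ is bounded away from zero and (6.5) suffices. Otherwise
$$J(b)\ge\int_0^{\Delta-2\eta}(z-z(s))\,ds,$$
and we distinguish two cases.

*Case $0\le\zeta\le\rho$.* By (6.8) and $\iota P=o(\omega)$, we have $Q''\le(k_1+o(1))(\zeta\vee\omega)$ on $[z(s),z]$. Then (6.4) gives
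$$\lambda J(b)\ge(1-o(1))\,\frac{\lambda(\Delta-2\eta)^2}{2k_1}\,\frac\iota{\zeta\vee\omega}.$$
For small $\eta$ this exceeds $\mathcal R$, by (6.9) and $b_1<\lambda\Delta^2/(2d_0)$.

*Case $\zeta<0$.* Here $\mathcal Lq+G=G-\delta q=(d_0+o(1))|\zeta|$, so
$$\mathcal R\le(d_0+o(1))|\zeta|+o(\sqrt\iota).$$
We use two lower bounds on $J$. First, (6.8) gives $Q''\le C\sqrt\iota$ on $[z(s),z]$, so $J(b)\ge\sqrt\iota/C$. Second, $Q''\le\iota b_2/|\zeta|$ to the right of $z_1$, so (6.4) gives
$$z-z(s)\ge|\zeta|\big(1-e^{-(1+o(1))s/b_2}\big).$$
Since $\Gamma(b_2)>d_0$, for small $\eta$ there is $d_1>d_0$ with $\lambda J(b)\ge d_1|\zeta|$. A fixed convex combination of the two bounds gives $\lambda J(b)\ge\mathcal R$.

Thus $e^{-rt}(n/N)\Phi$ plus accumulated utility is a local supermartingale up to $\tau$. It is nonnegative by (6.10). Using Lemma 6.3(b) after $\tau$, together with (6.6) and (6.10), we obtain
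$$u_N(x,h)\le\Phi(0,x,h)+\big(C_*e^{-(r-\Lambda)T}+o(1)\big)\,x^p\,\frac{\log N}N.$$
Apply (6.11) and let $T\to\infty$. Then let $z'\uparrow z_0$ and $b_i\to B_i$. This shows that the lower limit in Theorem 3.3 is at least the stated constant.

#### Step 4. A strategy that attains the bound

Take $z'=z_0$, $b_1>B_1$, $b_2>B_2$ and $\bar z=z_1+\nu^{\gamma_1-1}$. Let
$$P=\begin{cases}b_1/\zeta,&\omega\le\zeta\le\rho,\\4k_1N\omega,&-2\omega\le\zeta<\omega,\\b_2/|\zeta|,&z_1+2\omega<z\le\bar z.\end{cases}$$
The middle piece has mass $O(N\omega^2)=o(\log N)$, so the conditions of Step 2 hold. Also $Q''\ge\omega/C$ for $z\le z_1+2\omega$.

With $z=\varphi_\xi(t,\xi)$, use the feedback controls $c=c^\dagger(z)$ and $b=b^\dagger(z\wedge z_1)$. Take
$$\varpi=q''(z)\ \text{ for }\zeta\ge\omega,\qquad\varpi=q''(z_1-\omega)\ \text{ for }|\zeta|\le\omega,\qquad\varpi=0\ \text{ for }\zeta\le-2\omega,$$
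with linear interpolation on the remaining interval. Raise $H$ minimally to keep $\xi\le-Q'(t,z_0)$. This leaves $\Phi$ unchanged, because $Q$ is a multiple of $z^\beta$ on $(0,z_0]$.

Between deaths, $\xi$ solves a stochastic differential equation with Lipschitz coefficients, reflected at a smooth barrier. It therefore has a unique strong solution. Near $\xi=m$ the equation is $d\xi=r(\xi-m)\,dt$, so the floor is not crossed between deaths. Jumps at deaths are $O(1/N)$, and they are upward in a fixed neighbourhood of $m$ because $\Delta>0$. The strategy is thus admissible up to $\tau$. The relative coefficients and jumps of $X$ are bounded, so the local martingales that occur are martingales.

We claim that
$$\mathcal H\ge-C\iota/\rho.\tag{6.12}$$

*Case $\zeta\ge\omega$.* By (6.3),
$$\mathcal H=\mathcal R-\frac{\kappa^2z^2(\iota\Theta'')^2}{2Q''}-\lambda J.$$
The middle term is $o(\iota/\zeta)$, because $\iota(\Theta'')^2=o(1)$. If $\zeta>\rho$, then $\mathcal R=0$ and $J\le C\iota/\rho$, which gives (6.12). If $\zeta\le\rho$, then $\xi-b=\Delta+o(1)$ and $Q''\ge(k_1-o(1))\zeta$ on $[z(s),z]$. Hence
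$$\lambda J\le(1+o(1))\frac{\lambda\Delta^2}{2k_1}\frac\iota\zeta.$$
Since $b_1>B_1$, (6.9) gives $\mathcal H\ge0$.

For the remaining two cases, write (6.3) as
$$\mathcal H=\mathcal G+\kappa^2z^2\Big(\varpi-\frac{\varpi^2}{2Q''}\Big)-\lambda J+O(\iota\log N),\qquad\mathcal G:=G-\delta q-\lambda R(b).$$
For $\zeta\ge0$ we have $\mathcal G=-\frac12\kappa^2z^2q''$. For $\zeta\le0$, comparison with the consumption rate $c^\dagger(z_1)$ gives $\mathcal G\ge d_0|\zeta|$.

*Case $|\zeta|<\omega$.* Here $\varpi=(k_1+o(1))\omega$, $Q''\ge3\varpi$ and $q''\le(1+o(1))\varpi$. The first two terms therefore sum to at least $\omega/C$. As $J\le C\iota/\omega=o(\omega)$, we get $\mathcal H\ge0$.

*Case $\zeta\le-\omega$.* The second term is nonnegative, since $0\le\varpi\le2Q''$. Splitting $[z(s),z]$ at $z_1+2\omega$ in (6.4) gives
$$z-z(s)\le|\zeta|\big(1-e^{-(1+o(1))s/b_2}\big)+C\iota/\omega.$$
So $\lambda J\le(\Gamma(b_2)+o(1))|\zeta|$. Since $\Gamma(b_2)<d_0$, again $\mathcal H\ge0$.

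This proves (6.12). By Lemma 6.3(c), the expected loss from (6.12) up to $\tau$ is at most $Cx^p/(N\rho)=o(N^{-1}\log N)\,x^p$.

#### Step 5. Continuation after $\tau$

Define
$$\mathcal E_n=\sup_{x\ge mh}\frac{u(x,h)-u_n(x,h)}{x^p}\in[0,C],\qquad\mathcal M_N=\max_{2\le n<N}\frac{n\,\mathcal E_n}{\log n}.$$
At $\tau$, round $\xi$ down to a grid $m+\eta\mathbb N_0$. Continue with an $\eta$-optimal strategy for $n_\tau$ members at that grid point, scaled by $H_\tau$, and leave the excess in the bank. Only countably many strategies are involved, so the pasted strategy is measurable. Since $f'\le z_1$, the continuation value per survivor is at least $u(X_\tau,H_\tau)-(\mathcal E_{n_\tau}+C\eta)X_\tau^p$.

On $\{\tau=T\}$ we have $n_T=(1+o(1))/\iota(T)<N$, and so $\mathcal E_{n_T}\le2\mathcal M_N\,\iota(T)\log N$. Combine this with Step 4, (6.6) and (6.10), and let $\eta\downarrow0$. Uniformly in $x\ge mh$, we obtain
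$$\frac N{\log N}(u-u_N)\le\frac N{\log N}\big(u-\Phi(0,\cdot)\big)+\Big[(C_*+2\mathcal M_N)e^{-(r-\Lambda)T}+o(1)\Big]x^p.\tag{6.13}$$

First choose $T$ with $e^{-(r-\Lambda)T}\le1/4$. Then (6.10) and (6.13) give
$$\frac{N\mathcal E_N}{\log N}\le2C_*+1+\tfrac12\mathcal M_N$$
for all large $N$. By induction, $\sup_N\mathcal M_N<\infty$.

Now apply (6.13) for arbitrary $T$, and use (6.11). Let $N\to\infty$, then $T\to\infty$, and finally $b_i\downarrow B_i$. The upper limit in Theorem 3.3 is at most the stated constant. Together with Step 3, this completes the proof. ∎
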